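# A Direct Convergence Proof for Ergodic Lower Bounds in Subgradient Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A subgradient method does not by itself reveal how close it has come to the optimal value. Larsson, Patriksson, and Strömberg (1996a, Theorem 7) supplied a remedy for the minimization of a finite convex function over a compact convex set in $\Re^n$. For the conditional subgradient method with divergent, square summable step lengths and bounded normal vectors, they proved that the minima of the averaged linearizations converge to the optimal value from below. We prove this theorem in full by summing one inequality, which also gives an error bound. The proof uses no convergence of the iterates or of the averaged subgradients, no optimality conditions, and no subsequences. The distance computation on which it rests is classical, and Section 2 states what is borrowed and how far the simplification goes. A separate argument shows that convergence persists for any divergent series of positive step lengths, provided that the step lengths and the steps taken along the normal vectors tend to zero.

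## 2 The Conditional Subgradient Method

Throughout, $f:\Re^n\to\Re$ is convex, hence continuous, and $X\subset\Re^n$ is nonempty, convex, and compact, with diameter $D$. We study the program

$$[\mathrm P]\qquad f^*=\min_{\mathbf x\in X}f(\mathbf x).$$

The *conditional subgradient method* (Larsson et al., 1996b) starts from any $\mathbf x^0\in X$ and sets

$$\mathbf x^{s+1}=P_X\big(\mathbf x^s-\alpha_s(\boldsymbol\gamma^s+\boldsymbol\nu^s)\big),\qquad s=0,1,\dots. \tag{1}$$

Here $P_X$ is the Euclidean projection onto $X$, $\boldsymbol\gamma^s$ is any *subgradient* of $f$ at $\mathbf x^s$, and $\boldsymbol\nu^s$ is any *normal vector* to $X$ at $\mathbf x^s$. By definition, this means that

$$\ell_s(\mathbf y):=f(\mathbf x^s)+(\boldsymbol\gamma^s)^T(\mathbf y-\mathbf x^s)\le f(\mathbf y),\qquad \mathbf y\in\Re^n, \tag{2}$$

$$(\boldsymbol\nu^s)^T(\mathbf y-\mathbf x^s)\le 0,\qquad \mathbf y\in X. \tag{3}$$

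The step lengths are required to satisfy

$$\alpha_s>0,\qquad \alpha_s\to0,\qquad \sum_{s=0}^\infty\alpha_s=\infty,\qquad \sum_{s=0}^\infty\alpha_s^2<\infty. \tag{4}$$

We need two textbook facts, whose proofs are included for completeness.

**Proposition 1.** (a) *If $\mathbf v\in\Re^n$ and $\mathbf y\in X$, then $\|P_X(\mathbf v)-\mathbf y\|\le\|\mathbf v-\mathbf y\|$.* (b) *The sequence $\{\boldsymbol\gamma^s\}$ is bounded.*

*Proof.* (a) Let $\mathbf p=P_X(\mathbf v)$. On $[0,1]$, the function $\lambda\mapsto\|\mathbf p+\lambda(\mathbf y-\mathbf p)-\mathbf v\|^2$ is minimal at $0$, so $(\mathbf p-\mathbf v)^T(\mathbf y-\mathbf p)\ge0$. Hence $\|\mathbf y-\mathbf v\|^2\ge\|\mathbf y-\mathbf p\|^2+\|\mathbf p-\mathbf v\|^2$.

(b) If $\boldsymbol\gamma^s\neq\mathbf 0$, then (2) gives $\|\boldsymbol\gamma^s\|\le f(\mathbf x^s+\boldsymbol\gamma^s/\|\boldsymbol\gamma^s\|)-f^*$, and $f$ is bounded on bounded sets. □

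The original convergence proof for the lower bounds depends on three results established elsewhere. The iterates converge to a solution $\mathbf x^\infty$ (Larsson et al., 1996b, Theorem 2.7). The averaged subgradients approach the set of subgradients that verify the optimality of $\mathbf x^\infty$ (Larsson et al., 1995, Theorem 3.4). The averaged linearizations tend to $f^*$ at $\mathbf x^\infty$ (ibid., Lemma 2.4). These results are then combined through two extractions of subsequences. The ergodic theory is developed further in Larsson et al. (1998, 2012), whose proofs we have not compared with ours.

We use none of these results. Instead we take the usual estimate of the squared distance from the iterates to a solution (e.g., Polyak, 1969, and Shor, 1985), and replace the solution by *the point at which the lower bound is attained*.

The freedom to choose the comparison point is well known. It underlies the regret bound of Zinkevich (2003), the gap estimates of Nesterov (2009), and the accuracy certificates of Nemirovski et al. (2010); see also Grimmer and Wang (2026) for unconstrained methods. The closest statement known to us is Proposition 3.1 of Cox et al. (2014), an estimate for mirror descent along a bounded vector field. Its Euclidean case, for the directions $\boldsymbol\gamma^s+\boldsymbol\nu^s$, yields Theorem 3 below when combined with (3). Our proof avoids the Bregman distances and the auxiliary certificate of that framework, but its central computation is the same as Zinkevich's. Thus it is a substantial simplification of the original proof, whereas relative to the regret argument it is a streamlined specialization and not a new method. We have found no essentially shorter argument.

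## 3 Convergence of the Lower Bounds

**Definition 2.** *(Ergodic lower bounds; Larsson et al., 1996a.)* For $t\ge1$, let

$$A_t=\sum_{s=0}^{t-1}\alpha_s,\qquad f_t=\frac1{A_t}\sum_{s=0}^{t-1}\alpha_s\ell_s,\qquad f_t^*=\min_{\mathbf x\in X}f_t(\mathbf x).$$

**Theorem 3.** *Consider the method (1) for* [P], *with step lengths satisfying (4) and with $\{\boldsymbol\nu^s\}$ bounded. Then $G=\sup_s\|\boldsymbol\gamma^s+\boldsymbol\nu^s\|$ is finite, and for every $t\ge1$,*

$$0\le f^*-f_t^*\le\frac{D^2+G^2\sum_{s=0}^{t-1}\alpha_s^2}{2A_t}. \tag{5}$$

*In particular, $f_t^*\in(-\infty,f^*]$ for all $t$, and $f_t^*\to f^*$.*

*Proof.* Proposition 1(b) shows that $G$ is finite, and (2) shows that $f_t^*\le f^*$. Fix $t$, and let $\mathbf y$ minimize the affine function $f_t$ over the compact set $X$. For every $s$,

$$\begin{aligned}
\|\mathbf x^{s+1}-\mathbf y\|^2
&\le\|\mathbf x^s-\mathbf y\|^2+2\alpha_s(\boldsymbol\gamma^s+\boldsymbol\nu^s)^T(\mathbf y-\mathbf x^s)+\alpha_s^2G^2\\
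&\le\|\mathbf x^s-\mathbf y\|^2+2\alpha_s\big(\ell_s(\mathbf y)-f^*\big)+\alpha_s^2G^2 .
\end{aligned}$$

The first line is Proposition 1(a) with the square expanded, and the second uses (3) and $f(\mathbf x^s)\ge f^*$. Summing over $s=0,\dots,t-1$ gives

$$0\le\|\mathbf x^t-\mathbf y\|^2\le D^2+2A_t(f_t^*-f^*)+G^2\sum_{s=0}^{t-1}\alpha_s^2,$$

which proves (5). By (4), the numerator in (5) is bounded and $A_t\to\infty$. □

This completes the proof of the theorem of Larsson et al. (1996a). Their termination criterion follows as well. In the two displays above, $f^*$ may be replaced by any number not exceeding $f(\mathbf x^0),\dots,f(\mathbf x^{t-1})$, and in particular by $\mathtt{UBD}_t=\min_{0\le s\le t}f(\mathbf x^s)$. Hence the computable gap $\mathtt{UBD}_t-f_t^*$ is also at most the right-hand side of (5), and it falls below any positive tolerance after finitely many iterations.

## 4 Application to Unbounded Normal Vectors

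The same computation allows two of the hypotheses to be weakened; nothing in this section is needed for Theorem 3. The additional device is the familiar one of moving the comparison point slightly towards the relative interior of $X$.

**Theorem 4.** *Consider the method (1) for* [P], *with $\alpha_s>0$, $\alpha_s\to0$, and $\sum_s\alpha_s=\infty$. If $\alpha_s\boldsymbol\nu^s\to\mathbf 0$, then $f_t^*\in(-\infty,f^*]$ for all $t$, and $f_t^*\to f^*$.*

*Proof.* That $f_t^*\in(-\infty,f^*]$ follows as before. Let $\Gamma=\sup_s\|\boldsymbol\gamma^s\|$, and let $L$ be the subspace parallel to the affine hull of $X$. Replacing $\boldsymbol\nu^s$ by its orthogonal projection onto $L$ preserves (1) and (3) and does not increase its norm, so we may assume that $\boldsymbol\nu^s\in L$. Since a nonempty convex set in $\Re^n$ has a nonempty relative interior (Rockafellar, 1970, Theorem 6.2), there are $\mathbf z\in X$ and $r>0$ such that $\mathbf z+\mathbf u\in X$ for all $\mathbf u\in L$ with $\|\mathbf u\|\le r$.

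Fix $\theta\in(0,1)$, and choose $s_0$ such that $\alpha_s\|\boldsymbol\nu^s\|\le\theta r$ for $s\ge s_0$. Given $t$, let $\mathbf y$ minimize $f_t$ over $X$, and put $\mathbf w=(1-\theta)\mathbf y+\theta\mathbf z\in X$. Since $\|\boldsymbol\gamma^s+\boldsymbol\nu^s\|^2\le2\Gamma^2+2\|\boldsymbol\nu^s\|^2$, the computation in Section 3 gives

$$\|\mathbf x^{s+1}-\mathbf w\|^2\le\|\mathbf x^s-\mathbf w\|^2+2\alpha_s\big(\ell_s(\mathbf w)-f^*\big)+2\alpha_s^2\Gamma^2+2\alpha_s(\boldsymbol\nu^s)^T(\mathbf w+\alpha_s\boldsymbol\nu^s-\mathbf x^s).$$

For $s\ge s_0$ we have $\mathbf w+\alpha_s\boldsymbol\nu^s=(1-\theta)\mathbf y+\theta(\mathbf z+\alpha_s\boldsymbol\nu^s/\theta)\in X$, so the last term is nonpositive by (3). For $s<s_0$ it is at most $2\alpha_s^2\|\boldsymbol\nu^s\|^2$, again by (3). Let $C=2\sum_{s<s_0}\alpha_s^2\|\boldsymbol\nu^s\|^2$, which does not depend on $t$.

The gradient of $f_t$ has norm at most $\Gamma$, so $f_t(\mathbf w)\le f_t^*+\theta\Gamma D$. Summation therefore yields

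$$f^*-f_t^*\le\theta\Gamma D+\frac{D^2+C+2\Gamma^2\sum_{s=0}^{t-1}\alpha_s^2}{2A_t}.$$

For each $\delta>0$, all but finitely many $\alpha_s$ are at most $\delta$, so $\sum_{s<t}\alpha_s^2$ is at most a constant plus $\delta A_t$. As $A_t\to\infty$, the fraction tends to zero. Thus $\limsup_{t\to\infty}(f^*-f_t^*)\le\theta\Gamma D$, and $\theta\in(0,1)$ was arbitrary. □

Mere boundedness of $\{\alpha_s\boldsymbol\nu^s\}$ is not enough, even under (4). Take $X=[-1,1]$, $f(x)=\max\{0,2|x|-1\}$, and $x^0=1$, and choose $\gamma^s=2x^s$ and $\nu^s=2x^s/\alpha_s$. Then $x^s=(-1)^s$, so (2) and (3) hold and $|\alpha_s\nu^s|=2$. However, $\ell_s(0)=-1$ for all $s$, whence $f_t^*\le-1<0=f^*$ for all $t$.
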